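# The Best Linear Rate of Continuous Event-Triggered Algorithms for the Economic Dispatch Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The communication burden of distributed economic dispatch has three components: the number of iterations, the broadcast frequency $f$, and the number $q$ of real variables per broadcast. We determine how they can be traded against one another by deterministic algorithms whose triggering functions and messages are continuous in the local data. The dependence on past broadcasts may be arbitrary. Consider $N\ge2$ generators on a connected graph, $m$ resources, a bounded optimal price, and $\mu$-strongly convex, $l$-smooth costs with $\mu<l$. For $f\le 1-1/N$, the best worst-case linear rate is**

$$(1+o(1))\,\frac{Nf}{m(N-1)}\,\ln\frac qf$$

**as $q/f\to\infty$ with the other parameters fixed. The impossibility half is topological and assumes no quantization, oracle model or update structure. If the outputs are continuous too, there is a single instance on which the algorithm cannot both converge linearly and have vanishing broadcast frequency.**

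***Index Terms*—Economic dispatch, event-triggered communication, linear convergence rate, lower bound, covering dimension.**

## I. Introduction

In the economic dispatch problem (EDP), generators with private costs must meet a total demand as cheaply as possible. Distributed algorithms solve it by repeated local broadcasts [2]. An event-triggered algorithm lets each generator stay silent until a local test calls for a broadcast.

### A. Motivations

Dong, Mao, Perc, Du and Tang [1] assess the communication burden through three aspects:

- how many iterations are run;
- how often the generators broadcast;
- how many real variables a broadcast carries.

Their algorithm addresses all three. It has a linear rate, a dynamic triggering rule and a one-variable message. Nevertheless, its reported number of broadcasts grows in proportion to the number of correct digits [1, Table II].

This raises the question of the exchange rate among the three aspects. What is a second variable worth, compared with a longer silence? Can a better triggering rule drive the frequency to zero and keep linear convergence?

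Counting bits cannot answer this, because the broadcasts in [1] are exact real numbers, and one real number can encode a whole cost function. What prevents such an encoding in [1] is continuity: once the past broadcasts are fixed, each triggering function and each message varies continuously with the local data. We take this property as the definition of the class of algorithms.

### B. Literature Review

First, linearly convergent event-triggered methods for resource allocation include [1], [3], [4], [5]. Dynamic triggering goes back to Girard [6], and [1, Theorem 3] shows that triggering need not become permanent. These results concern particular algorithms and do not limit what others can do.

Second, lower bounds on iterations restrict the local computation. The bounds of [7], [8] for smooth strongly convex costs assume structured updates and use high-dimensional instances. The bound of [9] counts parallel oracle queries.

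Third, lower bounds on message size usually count bits [10], [11]. Assadi, Karpov and Zhang [12] obtain trade-offs between rounds and bits from nested instances of a two-curve intersection problem, and our hard instances borrow that nesting idea. The information carried by silence is analysed in [13] for stabilization over a finite alphabet.

Finally, real-valued messages are counted in [14], [15] for exact computation by smooth protocols. The closest work concerns a single observer. Krieg, Novak and Ullrich [16] recover a vector in $\mathbb R^d$ to any precision from $\lceil\log_2d\rceil+1$ adaptive continuous measurements, and Ullrich [17] proves a lower bound of the same order. These bounds do not transfer to EDP. There the other generators help to locate the price, so no generator has to reveal more than a small part of its cost.

### C. Statement of Contributions

All results concern deterministic algorithms that are continuous in the sense above, under Assumptions 1–3 below.

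- We bound the worst-case accuracy attainable with $K$ iterations and $B$ broadcasts of $q$ real variables (Theorem 1). The bound holds for scalar outputs and for condition numbers arbitrarily close to one. To our knowledge, it is the first such bound for approximate strongly convex optimization with unquantized messages and no oracle or span restriction.
- We match its leading constant, as $q/f\to\infty$, on every connected graph and for arbitrary closed convex capacity sets (Theorem 2 and Corollary 1). The algorithm adapts the construction of [16] to triggering times.
- For algorithms with continuous outputs, we show that the obstruction occurs asymptotically on one fixed instance (Theorem 3).

The main new tool is a multiscale notion of topological thickness, which lets an adversary control all generators at once. It builds on a fibre argument of Gromov, as presented in [18, Theorem 2.1].

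### D. Paper Organization

Section II states the problem. Section III defines the class of algorithms and constructs a member of it. Section IV gives the results, Section V a numerical illustration, and Section VI the conclusion. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

Subscripts index nodes and superscripts index iterations. The norm $\|\cdot\|$ is Euclidean. A fibre of a map is the preimage of a point. A closed shrinking of an open cover $\{O_j\}$ is a cover by closed sets $Y_j\subseteq O_j$.

### B. Communication Topology

Each generator is a node of an undirected graph. A broadcast reaches all neighbours of the sender before the next iteration.

*Assumption 1:* The graph is connected, has $N\ge2$ nodes, and is known to the nodes.

### C. Problem Formulation

Node $i$ holds the *local data* $(F_i,\mathcal X_i,d_i)$, with $\mathcal X_i\subseteq\mathbb R^m$ and $d_i\in\mathbb R^m$. The EDP is

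$$\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^NF_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i.\tag{1}$$

*Assumption 2:* Each $\mathcal X_i$ is nonempty, closed and convex. On it, $F_i$ is $\mu$-strongly convex and has an $l$-Lipschitz gradient, where $0<\mu<l$ are fixed.

*Assumption 3:* Problem (1) has a solution $\mathbf x^*$ with a Lagrange multiplier $\lambda^*\in[-1,1]^m$.

The last assumption fixes the unit of price. An *instance* is a choice of local data satisfying these assumptions.

## III. Algorithm Design

### A. Problem Reformulation

Define

$$H_i(\lambda)=\langle\lambda,d_i\rangle-\min_{x\in\mathcal X_i}\{F_i(x)+\langle\lambda,x\rangle\},$$

and let $x_i(\lambda)$ be the minimizer. By standard duality, $H_i$ is convex and $\nabla H_i(\lambda)=d_i-x_i(\lambda)$ is $1/\mu$-Lipschitz. The price $\lambda^*$ minimizes $H=\sum_iH_i$, and $x_i^*=x_i(\lambda^*)$.

We say that local data converge when $d_i$ converges and $H_i$, $\nabla H_i$ converge locally uniformly.

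### B. Continuous Event-Triggered Algorithms

The *history* of a node lists the times, senders and contents of the broadcasts that it has sent or heard.

*Definition 1:* A *continuous algorithm with payload $q$* assigns to every node, iteration and history a real-valued triggering function $\phi$ and an $\mathbb R^q$-valued message function $M$. Both are continuous functions of the local data. The node broadcasts if and only if $\phi\ge0$, and it then sends $M$. Its output $x_i^k$ after iteration $k$ is any function of its local data and history.

No regularity is required in the history. Write

$$\mathrm{err}_k=\max_i\|x_i^k-x_i^*\|,$$

and let $B_k$ be the total number of broadcasts in the first $k$ iterations. Let $\varepsilon(K,B,q)$ be the infimum of the worst-case value of $\mathrm{err}_K$, taken over continuous algorithms with $B_K\le B$ on every instance.

*Remark 1:* For a fixed history, every variable in [1, Algorithm 1] results from finitely many arithmetic operations and evaluations of $\nabla H_i$. That algorithm is therefore continuous, with $q=m$ and continuous outputs. Our lower bounds remain valid if the nodes act in a fixed order within each iteration and everyone hears every broadcast immediately.

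### C. An Algorithm That Signals by Timing

Fix positive integers $n$ and $T$, and set $P=(T(q+1))^n$. If $P\le2^m$, each node simply outputs $x_i(0)$.

Otherwise, let $\zeta\ge1$ be the largest integer with $(\zeta+1)^m<P$. Let $\mathcal U$ be the grid in $[-1,1]^m$ with spacing $\Delta=2/\zeta$, and put $\delta=\Delta^2/\mu$. For each shift $a\in\{0,\dots,P-1\}$, node $i$ has the rounding margin

$$\theta_a=2P\min_{u\in\mathcal U}\operatorname{dist}\left(\frac{H_i(u)}\delta-\frac aP,\ \mathbb Z\right).$$

Rounding with shift $a$ is locally constant wherever $\theta_a>0$. The nodes first search for such a shift. Fix a spanning tree rooted at node 1.

**Algorithm 1**

**Step 1: Search.** Each node $i\ne1$ starts with all $P$ shifts as candidates. In each of $n$ windows of $T$ iterations, it does the following.

1. Split the candidates into $T$ equal groups, and each group into $q+1$ equal parts.
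2. Broadcast once, at the first iteration $s$ of the window for which $\max\{\theta_a:a\in\text{group }s\}-1\ge0$.
3. As the message, send the maximum of $\theta_a$ over each of the first $q$ parts of that group.
4. Keep the first part whose reported value is at least 1, or the last part if there is none.

**Step 2: Collection.** With its one remaining shift $a$, node $i\neq1$ forms the table

$$\tilde H_i(u)=\delta\left(\left\lfloor\frac{H_i(u)}\delta-\frac aP\right\rfloor+\frac aP\right),\qquad u\in\mathcal U.$$

It adds the tables received from its children and encodes the sum, an element of $(\delta/P)\mathbb Z^{\mathcal U}$, as an integer. It broadcasts this integer multiplied by $\min\{1,\theta_a\}$. The nodes take turns, children before parents.

**Step 3: Output.** Node 1 adds its children's tables. Let $\hat S$ be the largest convex function on $[-1,1]^m$ that does not exceed this sum on $\mathcal U$. Node 1 computes

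$$\tilde\lambda=\underset{\lambda\in[-1,1]^m}{\arg\min}\ \{H_1(\lambda)+\hat S(\lambda)+\delta\|\lambda\|^2\}.$$

The coordinates of $\tilde\lambda$ are relayed down the tree, one per broadcast. Node $i$ outputs $x_i(\tilde\lambda)$.

*Remark 2:* Algorithm 1 serves to show that the lower bound is sharp. It uses the unlimited precision of real messages and is not proposed for practical use.

## IV. Main Results

Throughout this section,

$$\Phi=\ln\frac{4e(q+1)}f,\qquad c=c_0\ln N,$$

where $c_0$ is a constant that depends only on $m$ and $l/\mu$.

### A. Limit on the Accuracy

*Theorem 1:* Suppose that Assumptions 1–3 hold. Let $1\le B\le NK$ and $f=B/(NK)$. Then

$$\ln\frac1{l\,\varepsilon(K,B,q)}\le\frac1m\left(\frac B{N-1}+1\right)\left(\sqrt\Phi+\sqrt c\right)^2.$$

*Proof:* See Appendix A. ∎

*Remark 3:* The proof uses only a finite-dimensional family of $C^\infty$ costs, on which all derivatives vary continuously. It therefore also covers methods that use Hessians or higher derivatives. The third derivatives of these costs are not bounded uniformly in $B$, so the superlinear convergence of Newton's method is not contradicted.

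### B. Optimal Convergence Rate

*Theorem 2:* Suppose that Assumptions 1–3 hold, and let $J=(m+1)N$. Algorithm 1 is continuous. It uses at most $nT+J$ iterations and $n(N-1)+J$ broadcasts, and its error is at most

$$\frac{12\sqrt{Nm}}\mu\,\big(T(q+1)\big)^{-n/m}.$$

*Proof:* See Appendix B. ∎

Let $R^-(f,q)$ and $R^+(f,q)$ be the lower and upper limits, as $K\to\infty$, of

$$\frac1K\ln\frac1{\varepsilon(K,\lfloor fNK\rfloor,q)}.$$

They describe the best linear rate at frequency $f$.

*Corollary 1:* Under Assumptions 1–3, for $0<f\le1-1/N$,

$$\ln\left(\left\lfloor\frac{N-1}{Nf}\right\rfloor(q+1)\right)\le\frac{m(N-1)}{Nf}\,R^\pm(f,q)\le\left(\sqrt\Phi+\sqrt c\right)^2.\tag{2}$$

Hence, for fixed $N$, $m$ and $l/\mu$, we have $R^\pm=\Theta(f\ln(2q/f))$, and

$$R^\pm(f,q)=(1+o(1))\frac{Nf}{m(N-1)}\ln\frac qf\qquad\text{as }q/f\to\infty.$$

*Proof:* The right inequality follows from Theorem 1. For the left one, apply Theorem 2 with

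$$T=\left\lfloor\frac{N-1}{Nf}\right\rfloor,\qquad n=\left\lfloor\frac{fNK}{N-1}\right\rfloor-J.$$

These choices respect both budgets. The remaining claims follow from $T\ge\max\{1,1/(4f)\}$. ∎

*Remark 4:* To leading order, the value of a broadcast depends only on $q/f$. Doubling the payload is worth as much as doubling the silence between broadcasts. At a fixed small traffic $qf$, the leading term of the rate is largest for $q=1$, which supports the short messages chosen in [1].

### C. Limits of the Event-Triggered Scheme

The hard instance in Theorem 1 may depend on $K$. The next result removes that dependence.

*Theorem 3:* Suppose that Assumptions 1–3 hold. Consider a continuous algorithm that runs indefinitely and whose outputs, for each history, are continuous in the local data.

1. There is an instance on which either $B_k/k\not\to0$ or $\liminf_k k^{-1}\ln(1/\mathrm{err}_k)\le0$.
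2. For every $f\in(0,1]$ there is an instance on which either $\limsup_kB_k/(Nk)>f$ or
$$\liminf_k\frac1k\ln\frac1{\mathrm{err}_k}\le\frac{Nf}{m(N-1)}\left(\sqrt\Phi+\sqrt c\right)^2.$$

*Proof:* See Appendix C. ∎

*Remark 5:* By part 1, no static or dynamic triggering rule of this class gives linear convergence with vanishing frequency on every instance. This holds even if the rate and the constants may depend on the instance.

*Remark 6:* Continuity and determinism are both needed. Without continuity, Step 1 of Algorithm 1 can be skipped, and $J$ broadcasts give any accuracy. With randomization and large $P$, a random shift has $\theta_a\ge1$ with high probability, so Step 1 can again be skipped; compare [16, Remark 5].

## V. Numerical Illustration

No simulation is reported here. Table I evaluates the left side of (2) for $N=5$ and $m=1$, the size of the test case in [1].

TABLE I
ASYMPTOTIC GAIN IN $\ln(1/\varepsilon)$ PER BROADCAST GUARANTEED BY ALGORITHM 1

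| Payload | $f=0.8$ | $f=0.1$ | $f=0.01$ |
|---|---|---|---|
| $q=1$ | 0.17 | 0.69 | 1.27 |
| $q=2$ | 0.27 | 0.79 | 1.37 |

Doubling the number of transmitted variables adds only $0.10$ per broadcast at each frequency. For scale, [1, Table II] reports 320 broadcasts between the accuracies $e^{-2}$ and $e^{-14}$, a gain of about $0.04$ each. That figure concerns one quadratic instance and a far simpler algorithm.

## VI. Conclusion

For deterministic continuous algorithms, a broadcast improves $\ln(1/\varepsilon)$ by $(1+o(1))\ln(q/f)/(m(N-1))$ at best in the worst case, as $q/f\to\infty$. This value is attained on every connected graph when $f\le1-1/N$. The exact constant for bounded $q/f$ remains open, as does the best rate when messages must be robust to noise.

## Appendix A
## Proof of Theorem 1

We hide the optimal price in a tree of nested boxes. An adversary then answers the algorithm while descending this tree as slowly as possible.

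Fix a real $\nu\ge2(m+1)$, to be chosen at the end, and put

$$\omega=2(m+1)\nu,\qquad h=\lceil4\omega\rceil+1,\qquad r=\lceil(Nh)^{1/m}\rceil+2.$$

### A. Hard Instances

Let $D\ge4$ be a constant, fixed below, and let $\rho_t=(rND)^{-t}$. In a rooted tree $\mathcal T$, index the children of each vertex by

$$u\in(2/r)\mathbb Z^m\cap[-N,N]^m.$$

The tree may be infinite, or cut at a depth that the adversary never reaches. Write $\mathcal T_v$ for the subtree rooted at $v$, and $|v|$ for the depth of $v$.

A vertex $v$ has a centre $\lambda_v$ and a *box* $\lambda_v+\rho_{|v|}[-1,1]^m$. Its *core* is the concentric box of half the width. The root has centre $0$, and child $u$ of $v$ has centre $\lambda_v+\rho_{|v|}u/(ND)$. The boxes of the children have disjoint interiors and lie in the core of $v$.

Let $Q=([-1,1]^m)^{\mathcal T}$, a compact metrizable space. We call $y_v$ the *label* of $y\in Q$ at $v$. Fix a smooth $\xi$ that equals 1 on $[-\frac12,\frac12]^m$ and is supported in $(-1,1)^m$. With $\bar a=(1/l+1/\mu)/2$, define

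$$H^y(\lambda)=\bar a\left[\frac{\|\lambda\|^2}2-\sum_{v\in\mathcal T}\frac{\rho_{|v|}}D\,\langle y_v,\lambda-\lambda_v\rangle\,\xi\!\left(\frac{\lambda-\lambda_v}{\rho_{|v|}}\right)\right].$$

The Hessian of the term of $v$ has norm at most $C_m/D$, where $C_m$ depends only on $m$. It vanishes outside the open box of $v$ and on its core, so these Hessians are nonzero on pairwise disjoint sets. The series and its gradient converge uniformly.

We can therefore choose $D$, depending only on $m$ and $l/\mu$, so that every $H^y$ is $1/l$-strongly convex with a $1/\mu$-Lipschitz gradient.

Given $y_i\in Q$, give node $i$ the data

$$\mathcal X_i=\mathbb R^m,\qquad d_i=0,\qquad F_i(x)=\sup_\lambda\{-\langle\lambda,x\rangle-H^{y_i}(\lambda)\}.$$

Then Assumption 2 holds, $H_i=H^{y_i}$, and the data depend continuously on $y_i$. Moreover,

$$\|x_i(\lambda)-x_i(\lambda')\|\ge\|\lambda-\lambda'\|/l.\tag{3}$$

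Say that $(y_1,\dots,y_N)$ *points to* a vertex $o$ if, at each proper ancestor $v$ of $o$, the sum $\sum_iy_{i,v}$ is the index of the child leading to $o$.

*Lemma 1:* If the labels point to $o$, then $\lambda^*$ lies in the box of $o$.

*Proof:* Near the boundary of this box, only the terms of proper ancestors of $o$ contribute, and they are affine. There $\nabla H(\lambda)=\bar aN(\lambda-\lambda_o)$, which points outward. So the minimizer of $H$ over the box is interior, and by convexity it is global. ∎

Taking $o$ to be the root verifies Assumption 3.

### B. Thickness

We use two classical facts.

- The Poincaré–Miranda theorem [20]: a continuous map $g:[-1,1]^d\to\mathbb R^d$ has a zero if $y_jg_j(y)\ge0$ whenever $|y_j|=1$.
- Every finite open cover of a compact subset of a polyhedron of dimension at most $d$ has a closed shrinking in which each point lies in at most $d+1$ sets [19].

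A *field at $v$* is a continuous map $g:Q\to\mathbb R^m$ whose $j$th component satisfies $(y_v)_j\,g_j(y)\ge0$ whenever $|(y_v)_j|=1$. A set $A\subseteq Q$ is *$v$-inessential* if some fields, at finitely many distinct vertices of $\mathcal T_v$, have no common zero in $A$. Otherwise it is *$v$-essential*.

By the Poincaré–Miranda theorem, $Q$ is essential at the root. A finite union of disjoint compact $v$-inessential sets is $v$-inessential. To see this, pad the families of fields with zero fields and combine them using nonnegative cutoff functions.

A *$v$-certificate* is a finite list of triples $(U_a,w_a,L_a)$. Here $U_a\subseteq Q$ is open, $w_a\in(0,1]$, and $L_a$ is a set of $h$ children of $v$. For every $j\in L_a$ we require:

- if $w_a=1$, then $U_a$ is $j$-inessential;
- if $w_a<1$, then $U_a$ is covered by a $j$-certificate of load less than $w_a$.

A certificate *covers* the subsets of $\bigcup_aU_a$, and its *load* is

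$$\frac1\omega\max_{y\in Q}\sum_{a:\,y\in U_a}w_a.$$

The definition is inductive, starting from the empty list, so each certificate has finite nesting depth. The *thickness* $\Gamma_v(A)$ is the infimum of the loads of $v$-certificates covering $A$, and is $\infty$ if there are none.

*Lemma 2:*

(a) $\Gamma_v$ is monotone and finitely subadditive. If $\Gamma_v(A)<\gamma$, the same holds for an open neighbourhood of $A$.

(b) Let finitely many compact sets $Z_a$ be covered by $v$-certificates of loads less than $\gamma_a$. Suppose $\gamma>0$ and $\sum_{a:\,y\in Z_a}\gamma_a\le\gamma$ for all $y$. Then $\bigcup_aZ_a$ is covered by a $v$-certificate of load less than $\gamma$ and of no greater nesting depth.

(c) If $A$ is compact, $M:A\to\mathbb R^d$ is continuous and $\Gamma_v(A)\ge(d+1)\gamma>0$, then some fibre of $M$ has thickness at least $\gamma$.

(d) Suppose $\Gamma_v(A)>w/\omega$. If $0<w<1$, fewer than $h$ children $j$ satisfy $\Gamma_j(A)<w$. If $w=1$, then $A$ is $j$-inessential for fewer than $h$ children $j$.

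*Proof:* Part (a) is immediate, since lists can be concatenated.

For (b), choose open neighbourhoods of the $Z_a$ so small that a subfamily intersects only if the corresponding $Z_a$ do. Intersect the sets of each certificate with its neighbourhood, and concatenate the lists.

For (c), suppose every fibre has thickness less than $\gamma$. By (a) and compactness, every point of $M(A)$ has a neighbourhood whose preimage also has thickness less than $\gamma$. Take a finite subcover and a closed shrinking of multiplicity at most $d+1$. Applying (b) to the preimages gives $\Gamma_v(A)<(d+1)\gamma$, a contradiction.

For (d), each of the two properties extends from $A$ to an open neighbourhood. If it held for $h$ children, the intersection of these neighbourhoods would give a one-element certificate of load at most $w/\omega$. ∎

The next lemma distributes the sets of a certificate among the children. It uses the familiar perturbation that makes the ties in a transportation problem form a forest.

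*Lemma 3:* Let a compact set $Z$ be covered by open sets $U_1,\dots,U_n$ with weights $w_a\in(0,1]$, where $\sum_{a:\,y\in U_a}w_a<2\omega$ for all $y$. Let each $L_a$ be a set of at least $4\omega$ children. Let $\psi:Z\to\mathbb R^n$ be a subordinate partition of unity.

Then there are closed sets $P_{a,j}\subseteq\psi(Z)$, for $j\in L_a$, and relatively open sets $O_j\subseteq\psi(Z)$ with these properties:

1. Each point of $\psi(Z)$ lies in more than $2\omega$ of the $O_j$.
2. If $z\in O_j$, the set $I_j(z)=\{a:z\in P_{a,j}\}$ is nonempty, has total weight less than 2, and contains only indices with $z_a>0$.

*Proof:* Choose numbers $\eta_{a,j}\in(0,1/n)$ that are linearly independent over $\mathbb Q$. Put $z\in P_{a,j}$ when $a$ maximizes $z_a+\eta_{a,j}$ among the indices whose list contains $j$. Let $O_j$ consist of the points satisfying the conclusion of property 2. It is open, because $\emptyset\ne I_j(z')\subseteq I_j(z)$ for $z'$ near $z\in O_j$.

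Fix $z$, and choose $a^*$ with $z_{a^*}\ge1/n$. For $j\in L_{a^*}$ and $a\in I_j(z)$ we have $z_a+\eta_{a,j}>1/n$, so $z_a>0$.

Join each $j\in L_{a^*}$ to the members of $I_j(z)$. Adding the ties along a cycle of this bipartite graph would give a nontrivial integer relation among the $\eta_{a,j}$. The graph is therefore a forest.

Root each component at one of the indices $a$, and remove from $I_j(z)$ the parent of $j$. The remaining sets are pairwise disjoint and have total weight less than $2\omega$. So fewer than $2\omega$ of them have weight at least 1. Every other $j\in L_{a^*}$ satisfies $z\in O_j$. ∎

*Lemma 4:* If $Z$ is compact and $\Gamma_v(Z)<2$, then $Z$ is $v$-inessential. Moreover, for any child $j_0$ of $v$, the fields can all be chosen in the subtrees of the other children.

*Proof:* We use induction on the nesting depth of a certificate of load less than 2 that covers $Z$. The empty certificate covers only the empty set.

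Otherwise, delete $j_0$ from all lists, which leaves at least $4\omega$ children in each. Write $Z=Z'\cup Z''$ with both parts compact, where $Z'$ is covered by the sets of weight 1 and $Z''$ by the others.

Apply Lemma 3 to $Z'$ and the sets of weight 1. The image $\psi(Z')$ lies in a union of simplices, each with fewer than $2\omega$ vertices. Hence $\{O_j\}$ has a closed shrinking of multiplicity less than $2\omega$. Let $Y_j'\subseteq Z'$ be the preimages of its members.

On $O_j$, the set $I_j$ has exactly one element. Thus $Y_j'$ is the disjoint union of the compact sets $Y_j'\cap\psi^{-1}(P_{a,j})\subseteq U_a$. Each of them is $j$-inessential, so $Y_j'$ is too.

Now apply Lemma 3 to $Z''$ and the remaining sets, reusing the notation. Each point of $Z''$ lies in more than $2\omega$ of the sets $\psi^{-1}(O_j)$, but in fewer than $2\omega$ of the $Y_j'$. So the relatively open sets $\psi^{-1}(O_j)\setminus Y_j'$ cover $Z''$. Let $\{Y_j''\}$ be a closed shrinking of this cover.

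The compact sets $Y_j''\cap\psi^{-1}(P_{a,j})\subseteq U_a$ cover $Y_j''$, and their weights add up to less than 2 at every point. By Lemma 2(b), $Y_j''$ has a $j$-certificate of load less than 2 and smaller nesting depth. By induction, $Y_j''$ is $j$-inessential.

The sets $Y_j'$ and $Y_j''$ are disjoint, so their union is $j$-inessential. These unions, over $j\ne j_0$, cover $Z$, and their fields lie in disjoint subtrees. Taken together, the fields have no common zero in $Z$. ∎

### C. The Adversary

Let $\pi$ be a probability distribution on $\{0,1,2,\dots\}$ with positive masses, and set

$$\sigma(s)=1-\frac12\sum_{s'<s}\pi(s')\in(1/2,1].$$

The adversary maintains a current vertex $o$. For each node $i$ it also maintains a compact set $A_i\subseteq Q$, an integer *debt* $b_i\ge0$, and the number $s_i$ of silent iterations since the node's last broadcast. It preserves three invariants.

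- **(I1)** All members of $\prod_iA_i$ point to $o$ and produce the same sequence of broadcasts and silences so far.
- **(I2)** If $b_i\ge1$, then $\Gamma_o(A_i)\ge\sigma(s_i)\nu^{-b_i}$.
- **(I3)** If $b_i=0$, there is a compact $E_i$ such that $A_i\cup E_i$ is $o$-essential and $\Gamma_o(E_i)\le1-\sigma(s_i)$.

Initially $o$ is the root, $A_i=Q$, $E_i=\emptyset$ and $b_i=s_i=0$.

Under (I3), Lemma 4 and subadditivity give $\Gamma_o(A_i)\ge3/2$. So in all cases

$$\Gamma_o(A_i)>\nu^{-b_i}/2,\tag{4}$$

and in particular $A_i\ne\emptyset$.

*Lemma 5:* If $b_i=0$, then $A_i\cap\{y_o=z\}$ is $j$-essential for every $z\in[-1,1]^m$ and every child $j$ of $o$.

*Proof:* Otherwise some fields in $\mathcal T_j$ have no common zero in this slice. By Lemma 4, some fields in the subtrees of the other children have no common zero in $E_i$. Add the field $y_o-z$ at $o$. The whole family has no common zero in $A_i\cup E_i$, contradicting (I3). ∎

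In each iteration the adversary treats the nodes in order. It uses the following two moves and ensures that at least two debts are zero before each node is treated.

*Treating node $i$.* By (I1) the history is fixed, so $\phi$ and $M$ are continuous functions on $A_i$. Put $\gamma=\nu^{-b_i}\pi(s_i)/2$.

Suppose first that $\Gamma_o(A_i\cap\{\phi\ge0\})\ge\gamma$. Then node $i$ broadcasts. By Lemma 2(c), we can replace $A_i$ by a fibre of $M$ within $A_i\cap\{\phi\ge0\}$ of thickness at least $\gamma/(q+1)$. Increase $b_i$ by

$$\left\lceil\log_\nu\frac{2(q+1)}{\pi(s_i)}\right\rceil\ge1,$$

and reset $s_i$ to 0. Then (I2) holds.

Otherwise node $i$ stays silent. By Lemma 2(a) and compactness, there is $\delta>0$ such that $A^+=A_i\cap\{\phi\ge-\delta\}$ has thickness less than $\gamma$. Replace $A_i$ by $A_i\cap\{\phi\le-\delta\}$, and add $A^+$ to $E_i$ if $b_i=0$. Increase $s_i$ by 1, which lowers $\sigma(s_i)$ by $\pi(s_i)/2$. Subadditivity preserves (I2) or (I3).

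*Descending.* This move is repeated as long as exactly one node, say $i$, has zero debt.

For every other node $i'$, apply Lemma 2(c) to the map $y\mapsto y_o$. By (4), we can fix its label at $o$ while keeping

$$\Gamma_o(A_{i'})>\frac{\nu^{-b_{i'}}}{2(m+1)}=\frac{\nu^{1-b_{i'}}}\omega.$$

By Lemma 2(d), for all but fewer than $h$ children $j$, the set $A_{i'}$ satisfies the invariant at $j$ with debt $b_{i'}-1$. If the new debt is zero, we take $E_{i'}=\emptyset$.

Now that the other labels at $o$ are fixed, node $i$ can select at least $r^m\ge Nh+2^m$ different children through its own label. More than $2^m$ of them suit all the other nodes. Choose one, and restrict $A_i$ to the corresponding slice. By Lemma 5, (I3) holds at this child with $E_i=\emptyset$. Move $o$ to the child and decrease the other $N-1$ debts by 1.

Each descent lowers the total debt by $N-1$, and debts are never negative. Hence the depth $t=|o|$ always satisfies

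$$(N-1)\,t\le\sum_{\text{broadcasts}}\left\lceil\log_\nu\frac{2(q+1)}{\pi(s)}\right\rceil,\tag{5}$$

where $s$ is the length of the sender's silence before the broadcast.

### D. Completion of the Proof

After $K$ iterations, take a node $i$ with zero debt and fix one point in every other set $A_{i'}$. By Lemma 5, node $i$ can still take any label at $o$. Since $r\ge3$, it can select two children whose boxes are at distance at least $2\rho_{t+1}$.

On the two resulting instances, any other node has the same data and history, so it gives the same output. By Lemma 1 and (3), its optimal outputs differ by at least $2\rho_{t+1}/l$. On one of the two instances, therefore,

$$\mathrm{err}_K\ge\rho_{t+1}/l.$$

Choose $\pi(s)=p(1-p)^s$ with $p=f/2$. Since $-\ln(1-p)\le2p$,

$$\ln\frac{2(q+1)}{\pi(s)}\le\ln\frac{4(q+1)}f+fs.\tag{6}$$

By (I1) the broadcasts are those of an actual instance, so there are at most $B$ of them. The silences have total length at most $NK$. Thus (5) gives

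$$(N-1)\,t\le B\left(1+\frac\Phi{\ln\nu}\right).$$

Next, $h\le10(m+1)\nu$ and $r\le4(Nh)^{1/m}$. For a suitable $c_0$, independent of $\nu$, it follows that

$$m\ln(rND)\le\ln\nu+c.\tag{7}$$

Take $\ln\nu=\sqrt{\Phi c}$. As $\Phi>3$, a large enough $c_0$ also ensures $\nu\ge2(m+1)$. Then

$$m\ln\frac1{\rho_{t+1}}\le\left(\frac B{N-1}+1\right)\left(1+\frac\Phi{\ln\nu}\right)(\ln\nu+c)=\left(\frac B{N-1}+1\right)\left(\sqrt\Phi+\sqrt c\right)^2.$$

This proves the theorem. ∎

## Appendix B
## Proof of Theorem 2

If $P\le2^m$, the error of $x_i(0)$ is at most $\sqrt m/\mu$, which is within the stated bound. Assume $P>2^m$.

Each grid point makes $\theta_a<1$ for at most one shift $a$. Since $|\mathcal U|<P$, some shift has $\theta_a\ge1$. Step 1 always keeps such a shift among the candidates. Hence each node $i\ne1$ broadcasts exactly once per window and ends with $\theta_a\ge1$.

We next check continuity. The candidates are determined by the node's own past broadcasts, and the $\theta_a$ are continuous in its data. In Step 2, the encoded integer is locally bounded, and it is locally constant where $\theta_a>0$. Its product with $\min\{1,\theta_a\}$ is therefore continuous, and in an actual run it equals the integer. In Step 3, $\tilde\lambda$ is the unique minimizer of a continuous function on a compact set, so it varies continuously with $H_1$.

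Steps 2 and 3 take at most $N-1+mN\le J$ iterations and broadcasts. This gives the stated counts.

Let $S=\sum_{i\ge2}H_i$. The summed table lies between $S-N\delta$ and $S$ on $\mathcal U$. Since $S-N\delta$ is convex, $\hat S\ge S-N\delta$. Writing a point as a convex combination of the corners of its grid cell, and using that $\nabla S$ is $N/\mu$-Lipschitz, gives $\hat S\le S+Nm\delta/2$. Therefore

$$H(\tilde\lambda)-H(\lambda^*)\le N\delta+\frac{Nm\delta}2+m\delta\le2Nm\delta.$$

Each $H_i$ is convex with a $1/\mu$-Lipschitz gradient, so [21, Theorem 2.1.5] gives

$$\frac\mu2\|\nabla H_i(\tilde\lambda)-\nabla H_i(\lambda^*)\|^2\le H_i(\tilde\lambda)-H_i(\lambda^*)-\langle\nabla H_i(\lambda^*),\tilde\lambda-\lambda^*\rangle.$$

Summing over $i$ and using $\nabla H(\lambda^*)=0$ bounds the error by $2\sqrt{Nm}\,\Delta/\mu$. Finally, $3\zeta\ge\zeta+2\ge P^{1/m}$, so $\Delta\le6P^{-1/m}$. ∎

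## Appendix C
## Proof of Theorem 3

Run the adversary forever on the infinite tree. After each iteration $k$ that is a power of 2, insert the following move.

The output $x_1^k$ is continuous on $A_1$, and so is the unique price $\ell$ with $x_1(\ell)=x_1^k$. By (4) and Lemma 2(c), we can pass to a fibre on which $\ell$ is constant and

$$\Gamma_o(A_1)\ge\frac{\nu^{-b_1}}{2(m+1)}\ge\nu^{-b_1-1}.$$

Increase $b_1$ by 1. At least one other node still has zero debt. Raise all zero debts but one to 1, which preserves the invariants because those sets have thickness at least $3/2$. The total debt grows by at most $N$.

Now descend. At most $2^m$ children have centres within maximum-norm distance less than $2\rho_{|o|+1}$ of $\ell$, so the first descent can avoid them. Let $t_k$ be the depth once two debts are zero again. By Lemma 1 and (3), every remaining instance satisfies

$$\mathrm{err}_k\ge\rho_{t_k}/l.\tag{8}$$

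The sets $A_i$ are compact, nonempty and decreasing. So one instance survives all moves, and it satisfies (8) at every power of 2. On this instance, (5) holds for $t_k$ with the extra term $N(1+\log_2k)$ on the right.

For part 1, take $\nu=2(m+1)$ and $\pi(s)=1/((s+1)(s+2))$. The silences up to iteration $k$ have total length at most $Nk$. By concavity of the logarithm,

$$t_k=O\left(B_k\ln\left(2+\frac{Nk}{B_k}\right)+\ln k\right),$$

where the first term is zero if $B_k=0$. If $B_k/k\to0$, then $t_k=o(k)$, and (8) gives the claim.

For part 2, take $\pi$ and $\nu$ as at the end of Appendix A. If $\limsup_kB_k/(Nk)\le f$, then (6) gives

$$(N-1)\,t_k\le(1+o(1))\,fNk\left(1+\frac\Phi{\ln\nu}\right).$$

Combining this with (7) and (8) completes the proof. ∎
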